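# Frozen Newton-like methods for small divisor problems: a sharp condition on the update schedule

Claude

*Autonomous unpublished manuscript*

**MSC:** 65J15, 47J07, 37F50, 37J40

**Keywords:** Frozen Newton-like method; scale of Banach spaces; small divisors; Brjuno condition; local and semi-local convergence

**Abstract.** We determine how rarely the linearization in Newton's method may be updated when its inverse is unbounded. The setting is a scale of Banach spaces with losses of power type, as in analytic small divisor problems. We attach an explicit number $\beta\in[1,\infty]$ to every update schedule. If $\beta<\infty$, the frozen method converges for sufficiently small data and keeps its classical order. If $\beta=\infty$, the method with the exact derivative fails on two explicit equations. For Siegel's equation $h(\lambda h^{-1}(z))=f(z)$ with any nonlinear $f$, it converges uniformly on no disc about the origin. For a quasi-periodic Schrödinger ground state equation, it converges uniformly on no disc of complex coupling constants about zero. When each update is made at the current iterate, $\beta<\infty$ becomes Brjuno's condition, imposed on the schedule. Accuracy $\zeta$ is reached with $\log^*(1/\zeta)+2$ linearizations. For Siegel's equation with bounded iterates, this count is optimal up to an additive constant.

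## 1. Introduction

Let $F$ be a nonlinear operator between function spaces. We seek a solution $p$ of

$$F(x)=0. \tag{1.1}$$

Newton's method

$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n) \tag{1.2}$$

requires a new linear operator at every step. A frozen Newton-like method reuses an old one:

$$x_{n+1}=x_n-L(x_{t_n})^{-1}F(x_n). \tag{1.3}$$

Here $L$ is $F'$ or an approximation of it. The *schedule* $\{t_n\}$ is a nondecreasing sequence of integers with $0\le t_n\le n$. Three choices are classical.

**Newton's method:** $t_n=n$.

**Modified Newton's method:** $t_n=0$.

**Traub–Shamanskii method [2,3]:** $t_n=m\lfloor n/m\rfloor$.

When the inverses are bounded, there are convergence theorems that cover all schedules at once, such as those of Dennis [4] and of Argyros and George [1]. The latter authors name small divisor problems as a reason to modify Newton's method, referring to Hald [5]. Their results, however, require $L(x_0)^{-1}$ to be bounded, and small divisors destroy this property.

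The classical theorems for small divisors, due to Moser [6] and Zehnder [7] (see also [8]), linearize anew at every step. Quadratic convergence is known not to be essential. Rüssmann [9] and Pöschel [10] use slowly convergent schemes, with a change of variables at each step. Alazard and Shao [11] obtain a fixed point equation containing paradifferential operators that depend on the unknown. Eliasson [12] sums the perturbation series directly. These works do not say for which schedules method (1.3) converges, and we know of no earlier answer.

To state ours, put $P_0=\Gamma_0=1$ and

$$P_{n+1}=P_n+P_{t_n},\qquad \Gamma_{n+1}=(n+1)\,\Gamma_n\Gamma_{t_n},\qquad \beta=\sup_{n\ge0}\Gamma_n^{1/P_n}. \tag{1.4}$$

The number $P_n$ is the classical order of $x_n$. For example, $P_n=2^n$ for Newton's method and $P_n=n+1$ for the modified method. We call the schedule **admissible** if $\beta<\infty$. The results are as follows.

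1. *Admissibility is sufficient.* Under losses of power type and for small data, every admissible schedule gives an error of at most $2^{-P_n}$ (Theorems 2.3 and 3.1).
2. *Admissibility is necessary.* Both theorems fail for every other schedule, even with $L=F'$. One Schrödinger equation with complex coupling shows this in the semi-local case (Theorem 2.4), and Siegel's equation shows it in the local case (Theorem 3.2). In particular, the method linearizes $\lambda z+z^2$ exactly when $\lambda$ satisfies Brjuno's condition and the schedule is admissible.
3. *The criterion can be evaluated.* If updates are made at the current iterate and $Q_k$ is the order at the $k$th update, it reads $\sum_k Q_k^{-1}\log Q_{k+1}<\infty$. For schedules with $t_n\sim c\log n/\log\log n$, it holds if $c>1$ and fails if $c<1$ (Propositions 4.1 and 4.2).
4. *Very few linearizations are needed.* In the setting of item 1, accuracy $\zeta$ is reached with $\log^*(1/\zeta)+2$ of them, whereas the bound for Newton's method is of order $\log\log(1/\zeta)$. For Siegel's equation, no schedule with bounded iterates saves more than a constant number (Theorem 4.3).

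Here $\log^*y$ is the least number of times that $\log$ must be applied to $y$ to give a number not exceeding 1.

Section 2 treats semi-local convergence and Section 3 local convergence. Section 4 contains special schedules and an application to twist maps, and Section 5 concludes.

## 2. Semi-local convergence analysis

Let $\mathcal X_s$, $0\le s\le1$, be Banach spaces with $\mathcal X_s\subset\mathcal X_{s'}$ and $\|\cdot\|_{s'}\le\|\cdot\|_s$ for $s'<s$. Let $\mathcal Y_s$ be a second such scale. Fix $x_0\in\mathcal X_1$ and $R>0$, and let $U_s$ be the closed ball in $\mathcal X_s$ with center $x_0$ and radius $R$. All maps are assumed compatible with the inclusions.

We say that conditions $(\mathcal A)$ hold if there are $K,\tau\ge1$ and $\eta\ge0$ such that, for all $0<\delta<s\le1$:

**(a1)** $F:U_s\to\mathcal Y_{s-\delta}$ is continuous, and $\|F(x_0)\|_1\le\eta$.

**(a2)** For $u\in U_s$, the linear map $L(u):\mathcal X_s\to\mathcal Y_{s-\delta}$ has a right inverse with

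$$\|L(u)^{-1}y\|_{s-\delta}\le K\delta^{-\tau}\|y\|_s .$$

**(a3)** For $u,v,z\in U_s$ with $F(u)\in\mathcal Y_s$,

$$\|F(v)-F(z)-L(u)(v-z)\|_{s-\delta}\le K\delta^{-\tau}\big(\|v-u\|_s+\|z-u\|_s+\|F(u)\|_s\big)\|v-z\|_s .$$

**Remark 2.1.** In applications, $s$ measures the width of a domain of analyticity. Condition (a2) expresses the loss caused by Diophantine small divisors. Condition (a3) corresponds to condition (a3) of [1]. The term $\|F(u)\|_s$ allows $L(u)^{-1}$ to be an approximate inverse in the sense of [7]. For $t_n=n$, Theorem 2.3 is essentially Zehnder's analytic theorem, and its proof uses the usual shrinking domains of [6,7].

From (1.4) we get

$$P_n=1+\sum_{j<n}P_{t_j}\ge n+1,\qquad P_{n+1}\le(n+2)P_{t_n},\qquad \Gamma_n=n!\prod_{j<n}\Gamma_{t_j}. \tag{2.1}$$

We also use the inequality $m!\ge(m/e)^m\ge(m/4)^{m+1}$ for $m\ge1$.

**Lemma 2.2.**

*(i) If $b\ge1$ and $\Gamma_{n+1}\le b^{P_{n+1}}$, then $n+1\le4b^{P_{t_n}}$.*

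*(ii) Let $\beta<\infty$, $\sigma\ge1$, $0\le\alpha_0\le(8\beta^2)^{-\sigma}$ and $\alpha_{n+1}=(n+1)^\sigma\alpha_n\alpha_{t_n}$. Then*

$$\alpha_n\le(\alpha_0\beta^\sigma)^{P_n},\qquad (n+1)^\sigma\alpha_{t_n}\le\tfrac12,\qquad \alpha_{n+1}\le\tfrac12\alpha_n .$$

**Proof.** By (2.1), $((n+1)/4)^{n+2}\le(n+1)!\le\Gamma_{n+1}\le b^{(n+2)P_{t_n}}$, which is (i). In (ii), induction gives $\alpha_n=\alpha_0^{P_n}\Gamma_n^\sigma$ and hence the first bound. Then (i) gives

$$(n+1)^\sigma\alpha_{t_n}\le4^\sigma(\alpha_0\beta^{2\sigma})^{P_{t_n}}\le2^{-\sigma},$$

and the other two bounds follow. □

In both convergence theorems we use

$$\delta_n=\frac1{8(n+1)^2},\qquad s_0=1,\qquad s_{n+1}=s_n-2\delta_n,\qquad K_n=K\delta_n^{-\tau}=K_0(n+1)^{2\tau}.$$

Notice that $s_n>1/2$ for all $n$.

**Theorem 2.3.** *Suppose that conditions $(\mathcal A)$ hold and the schedule is admissible. There are $c,C>0$, depending only on $K,\tau,R$, with the following property. If $\eta\le c\beta^{-12\tau}$, then the iterates (1.3) are well defined, stay in $U_{1/2}$ and converge to a solution $p$ of (1.1), and*

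$$\|x_n-p\|_{1/2}\le(C\beta^{6\tau}\eta)^{P_n}\le2^{-P_n}.$$

**Proof.** Put $M=5K_0^3$, $\sigma=6\tau$, $\alpha_0=M\eta$ and $C_0=\sum_{i\ge0}(i+1)^{2\tau}2^{-i}$. For small $c$, Lemma 2.2(ii) applies. Since $K_{n+i}\le K_n(i+1)^{2\tau}$, it gives

$$\sum_{j\ge n}K_j\alpha_j/M\le C_0K_n\alpha_n/M. \tag{2.2}$$

For $n=0$ the right side is $C_0K_0\eta$, which is at most $R$ if $c$ is small.

We show by induction that

$$x_n\in U_{s_n},\qquad \|F(x_n)\|_{s_n}\le\alpha_n/M. \tag{2.3}$$

The case $n=0$ is (a1). Assume (2.3) up to $n$, and write $s=s_n-\delta_n$ and $t=t_n$. By (a2), the steps $d_j=x_{j+1}-x_j$ exist for $j\le n$ and satisfy $\|d_j\|_s\le K_j\alpha_j/M$. Hence $x_{n+1}\in U_s$ by (2.2). Since $\alpha_{j+1}\le\alpha_j/2$, we also have

$$\|x_{n+1}-x_t\|_s+\|x_n-x_t\|_s+\|F(x_t)\|_s\le5K_n\alpha_t/M .$$

By (1.3), $F(x_{n+1})=F(x_{n+1})-F(x_n)-L(x_t)d_n$. So (a3) yields

$$\|F(x_{n+1})\|_{s_{n+1}}\le5K_n^3\alpha_t\alpha_n/M^2=\alpha_{n+1}/M,$$

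which completes the induction.

By (2.2), the iterates converge in $\mathcal X_{1/2}$ to some $p\in U_{1/2}$, and $F(p)=0$ by (2.3) and continuity. Since $n+1\le2^{P_n}$, (2.2) also gives the first error bound with $C=4^\tau C_0M$. The second holds if $c\le1/(2C)$. □

Next we show that a single equation rules out every inadmissible schedule. Let $\omega\in\mathbb R^2$ be Diophantine, that is, $|\omega\cdot k|$ is bounded below by a positive multiple of a negative power of $|k|$ for $k\in\mathbb Z^2\setminus\{0\}$. On $\mathbb T^2=(\mathbb R/2\pi\mathbb Z)^2$ put $\partial=\omega\cdot\nabla$ and $A=-\partial^2$. Write $\langle\cdot\rangle$ for the mean and $\Pi y=y-\langle y\rangle$. Let

$$V(\theta)=\sum_{k\in H}e^{ik\cdot\theta},\qquad H=\{\pm(1,0),\pm(0,1),\pm(1,1)\}.$$

For functions $x$ of mean zero and $\varepsilon\in\mathbb C$, define

$$F(x)=\Pi\Big(\frac{Ax}{1-x}\Big)+\varepsilon V. \tag{2.4}$$

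Then $F(x)=0$ means that $\psi=1-x$ solves $-\partial^2\psi-\varepsilon V\psi=E\psi$ for some constant $E$. For real $\varepsilon$ this is the ground state problem for a quasi-periodic Schrödinger operator [13].

**Theorem 2.4.** *Apply (1.3) to (2.4) with $L=F'$ and $x_0=0$.*

*(a) Conditions $(\mathcal A)$ hold with $R=1/2$, with $K,\tau$ independent of $\varepsilon$, and with $\eta=O(|\varepsilon|)$. Thus an admissible schedule gives uniform convergence for $|\varepsilon|\le c\beta^{-12\tau}$.*

*(b) Suppose that $\max_{\mathbb T^2}|x_n|\le1/2$ for all $n$ and all $\varepsilon$ on a circle $|\varepsilon|=r>0$. Then the schedule is admissible, and $r\le C\beta^{-2/7}$.*

*(c) If the schedule is not admissible, there is no disc about $\varepsilon=0$ on which the iterates are holomorphic in $\varepsilon$ and uniformly bounded.*

*The constants depend only on $\omega$.*

**Proof.** *Step 1: conditions $(\mathcal A)$.* With $\psi=1-u$,

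$$F'(u)h=\Pi\big(\psi^{-1}Ah+\psi^{-2}hAu\big)=-\Pi\Big(\psi^{-2}\partial\big(\psi^2\partial(h/\psi)\big)\Big).$$

If $|u|<1/\sqrt2$, then $\operatorname{Re}\psi^{\pm2}>0$. For $\langle y\rangle=0$, the equation $F'(u)h=y$ then has exactly one solution of mean zero. It is given by

$$y_1=-\partial^{-1}\big(\psi^2(y-c_1)\big),\qquad y_2=\partial^{-1}\big(\psi^{-2}(y_1-c_2)\big),\qquad h=\psi\,(y_2-\langle\psi y_2\rangle), \tag{2.5}$$

where $c_1=\langle\psi^2y\rangle/\langle\psi^2\rangle$ and $c_2=\langle\psi^{-2}y_1\rangle/\langle\psi^{-2}\rangle$.

Let $\mathcal X_s=\mathcal Y_s$ consist of the bounded holomorphic periodic functions of mean zero on $|\operatorname{Im}\theta_j|<1+s$, with the supremum norm. On $U_s$ we have $|\psi^{\pm1}|\le2$ and $|\langle\psi^{\pm2}\rangle|\ge1/8$. The norms of $\partial^{\pm1}:\mathcal X_s\to\mathcal X_{s-\delta}$ are bounded by a multiple of a power of $1/\delta$. So (2.5) gives (a2). The first formula for $F'$ gives

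$$\|(F'(v)-F'(u))h\|_{s-\delta}\le C\delta^{-2}\|v-u\|_s\|h\|_s,$$

and (a3) follows by integration. Condition (a1) is clear. This proves (a).

*Step 2: dependence on $\varepsilon$.* By (2.5), each $x_n$ is holomorphic near $\varepsilon=0$ with values in every $C^m(\mathbb T^2)$, and $x_n=O(\varepsilon)$.

Under the hypothesis of (b), each $x_n$ is holomorphic near the closed disc $|\varepsilon|\le r$ and bounded by $1/2$ on it. Indeed, if this holds up to $n$, then (2.5) makes $x_{n+1}$ holomorphic near that disc, and the maximum principle gives the bound.

*Step 3: leading terms.* We claim that $F(x_n)=\varepsilon^{P_n}W_n+O(\varepsilon^{P_n+1})$, where

$$W_0=V,\qquad W_{n+1}=\kappa_n\Pi\big(W_{t_n}A^{-1}W_n+W_nA^{-1}W_{t_n}\big). \tag{2.6}$$

Here $\kappa_n=1$ if $t_n<n$, and $\kappa_n=1/2$ if $t_n=n$.

If the claim holds up to $n$, then

$$d_j=x_{j+1}-x_j=-\varepsilon^{P_j}A^{-1}W_j+O(\varepsilon^{P_j+1}),\qquad j\le n. \tag{2.7}$$

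With $t=t_n$ we have

$$F(x_{n+1})=\int_0^1\big[F'(x_n+\xi d_n)-F'(x_t)\big]d_n\,d\xi .$$

The $P_j$ increase strictly, so the average of $x_n+\xi d_n-x_t$ over $\xi$ is $\kappa_nd_t+O(\varepsilon^{P_t+1})$. Since $F''(0)(g,h)=\Pi(gAh+hAg)$, the claim follows.

By (2.6), all $W_n$ are trigonometric polynomials with nonnegative Fourier coefficients. With $a_k=(\omega\cdot k)^2$, we therefore have

$$\widehat W_{n+1}(k+l)\ge\frac{\widehat W_n(k)\,\widehat W_{t_n}(l)}{2a_k}\qquad\text{if } k\ne0,\ k+l\ne0 .$$

Put $b_n=\min_{l\in H}\widehat W_n(l)$. For every walk $k_0,\dots,k_n$ in $\mathbb Z^2\setminus\{0\}$ that starts in $H$ and has steps in $H$, we obtain

$$\widehat W_n(k_n)\ge\prod_{j<n}\frac{b_{t_j}}{2a_{k_j}}. \tag{2.8}$$

*Step 4: a walk that repeats one small divisor.* The six points of $H$ form a cycle whose steps lie in $H$. Let $n\ge7$ and $m=\lfloor n/7\rfloor$. By Dirichlet's theorem there is $N\in\mathbb Z^2\setminus\{0\}$ with $|N_1|,|N_2|\le m$ and $|\omega\cdot N|\le|\omega|/m$. Take a monotone lattice path from $0$ to $N$ within distance 2 of the segment $[0,N]$, and delete its first point. The remaining path starts in $H$ and has at most $2m-1$ steps.

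Given $l\in H$, we follow this path to $N$, go $m$ times to a nonzero neighbor of $N$ and back, return along the path, and move around $H$ to $l$. This takes at most $6m+1\le n$ steps. Initial steps around $H$ bring the length to exactly $n$.

Along this walk $a_{k_j}\le9|\omega|^2$, and $a_{k_j}\le|\omega|^2/m^2$ for at least $m$ indices $j<n$. Moreover,

$$m^{2m}\ge(n/14)^{2m}\ge14^{-n}n^{2n/7-2}.$$

So (2.8) gives, for some $c=c(\omega)\in(0,1]$,

$$b_n\ge c^n(n!)^{2/7}\prod_{j<n}b_{t_j}.$$

After decreasing $c$, this also holds for $n<7$, by a walk inside $H$. Since $b_0=1$, induction with (2.1) yields

$$b_n\ge c^{P_n-1}\Gamma_n^{2/7}. \tag{2.9}$$

*Step 5: conclusion.* Suppose that the iterates are holomorphic and bounded by $M$ for $|\varepsilon|<r$. Cauchy's estimate, applied to the Fourier coefficient of index $(1,0)$ in (2.7), gives $b_n\le2M|\omega|^2r^{-P_n}$. By (2.9), $\beta^{2/7}\le C/r$, where $C$ depends only on $M$ and $\omega$. This proves (c), and by Step 2 also (b). □

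**Remark 2.5.** Repetition of one small divisor is the familiar source of large terms in perturbation series, where such terms cancel [12]. In the leading error term (2.6) of a frozen method all contributions have the same sign, so they cannot cancel.

## 3. Local convergence analysis

Let $p$ be a solution of (1.1), and let the iterates lie in the affine spaces $p+\mathcal X_s$. The following condition also covers operators in which the unknown is composed with its inverse.

$(\mathcal B)$ There are $K,\tau\ge1$ with the following property. Let $0<\delta<s\le1$ and $u,v\in p+\mathcal X_s$, and suppose that $\rho:=\|u-p\|_s+\|v-p\|_s\le\delta^\tau/K$. Then $L(u)^{-1}F(v)$ is defined and

$$\|v-p-L(u)^{-1}F(v)\|_{s-\delta}\le K\delta^{-\tau}\rho\,\|v-p\|_s .$$

**Theorem 3.1.** *Suppose that $(\mathcal B)$ holds, the schedule is admissible, and $\alpha_0:=2K_0\|x_0-p\|_1\le(8\beta^2)^{-2\tau}$. Then the iterates (1.3) are well defined and*

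$$\|x_n-p\|_{1/2}\le(\alpha_0\beta^{2\tau})^{P_n}\le2^{-P_n}.$$

**Proof.** Use Lemma 2.2(ii) with $\sigma=2\tau$. Suppose that $\|x_j-p\|_{s_j}\le\alpha_j/(2K_0)$ for $j\le n$. Take $u=x_{t_n}$, $v=x_n$, $s=s_n$ and $\delta=\delta_n$. Then $K_n\rho\le(n+1)^\sigma\alpha_{t_n}\le1/2$. So $(\mathcal B)$ applies and gives $\|x_{n+1}-p\|_{s_{n+1}}\le\alpha_{n+1}/(2K_0)$. □

We now turn to Siegel's problem [14]. Let

$$f(z)=\lambda z+az^{q+1}+\cdots,\qquad a\ne0,\quad q\ge1,$$

be holomorphic near $0$, where $|\lambda|=1$ and $\lambda$ is not a root of unity. Put $\Lambda(z)=\lambda z$. For formal series $h=z+O(z^2)$ define

$$F(h)=h\circ\Lambda\circ h^{-1}-f. \tag{3.1}$$

This operator has a unique formal zero $p$. For $e=O(z^2)$ put

$$De=e\circ\Lambda-\lambda e,\qquad J_he=e\circ\Lambda-\lambda\frac{h'\circ\Lambda}{h'}\,e=(h'\circ\Lambda)\,D(e/h').$$

Differentiating (3.1) coefficient by coefficient gives $F'(h)e=(J_he)\circ h^{-1}$. Since $Dz^{k+1}=\lambda(\lambda^k-1)z^{k+1}$, this operator is invertible on formal series $O(z^2)$. So (1.3), with $L=F'$ and $h_0=z$, defines formal iterates $h_n$ for every schedule.

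Let $\gamma_k=|\lambda^k-1|/2$ and $\Omega(m)=\min_{1\le k\le m}\gamma_k$. Brjuno's condition is

$$\sum_{i\ge0}2^{-i}\log\frac1{\Omega(2^{i+1})}<\infty. \tag{3.2}$$

We use two known theorems. Condition (3.2) implies that $p$ converges (Brjuno [15]). For $f=\lambda z+z^2$, convergence of $p$ implies (3.2) (Yoccoz [16]).

**Theorem 3.2.**

*(a) For every schedule, $h_n-p=c_nz^{qP_n+1}+O(z^{qP_n+2})$, where*

$$|c_n|\ge(|a|/4)^{P_n}\,\Gamma_n. \tag{3.3}$$

*If the schedule is not admissible, there is no disc about $0$ on which all but finitely many $h_n$ are holomorphic and uniformly bounded.*

*(b) If $\lambda$ satisfies (3.2), then $(\mathcal B)$ holds on a suitable scale. If in addition the schedule is admissible, then all $h_n$ are holomorphic and $|h_n-p|\le2^{-P_n}$ on the disc $|z|<c\beta^{-4}$, where $c>0$ depends only on $f$.*

For part (b) we absorb the small divisors into weights, by a variant of the counting argument of Siegel and Brjuno [14,15].

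**Lemma 3.3.** *Let $w_0=w_1=1$ and $w_k=\gamma_k^{-1}\max_{0<j<k}w_jw_{k-j}$ for $k\ge2$. If (3.2) holds, there is $w_*$ such that $1\le w_k\le w_*^k$ for all $k$.*

**Proof.** The lower bound follows from $\gamma_k\le1$. By the recursion, $w_k$ is a product of factors $1/\gamma_j$, one for each internal vertex of a binary tree with $k$ leaves. Here $j$ is the *size* of the vertex, the number of leaves below it.

Call an internal vertex $m$-small if $\gamma_j<\Omega(m)/2$. The $m$-small vertices form a forest under the ancestor relation. A vertex without children in this forest has size $j>m$. If a vertex of size $j$ has exactly one child in the forest, of size $j'$, then $\gamma_{j-j'}\le\gamma_j+\gamma_{j'}<\Omega(m)$, and so $j-j'>m$.

Thus each vertex of these two kinds has more than $m$ leaves that lie below no smaller $m$-small vertex. These sets of leaves are disjoint, so there are at most $k/m$ such vertices. In a forest, the vertices with several children are no more numerous than those with none. Hence at most $2k/m$ vertices are $m$-small.

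Grouping the factors according to $\Omega(2^{i+1})/2\le\gamma_j<\Omega(2^i)/2$, we get

$$\frac{\log w_k}{k}\le\log\frac2{\Omega(1)}+\sum_{i\ge0}2^{1-i}\log\frac2{\Omega(2^{i+1})}<\infty. \qquad\square$$

**Proof of Theorem 3.2.** Let $e=v-p$ and $e^+=e-F'(u)^{-1}F(v)$, and put $h=p+\xi e$. From $F(v)=\int_0^1F'(h)e\,d\xi$ we obtain the formal identity

$$J_ue^+=\int_0^1\Big[(J_u-J_h)e+\big(J_he-(J_he)\circ h^{-1}\circ u\big)\Big]d\xi. \tag{3.4}$$

*(a)* Write $e_n=h_n-p$ and $k_n=qP_n$. We show by induction that $De_n=\hat c_nz^{k_n+1}+\cdots$. The asserted expansion then holds with $c_n=\hat c_n/(\lambda(\lambda^{k_n}-1))$. The equation $p\circ\Lambda=f\circ p$ gives $\hat c_0=-a$.

In (3.4) take $v=h_n$ and $u=h_t$, where $t=t_n$, and put $d=u-h=e_t-\xi e_n$. Then

$$h^{-1}\circ u=z+d+O(z^{k_t+2}),\qquad \lambda\Big(\frac{u'\circ\Lambda}{u'}-\frac{h'\circ\Lambda}{h'}\Big)=(Dd)'+O(z^{k_t+1}).$$

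So the integrand in (3.4) equals

$$-(Dd)'e_n-(De_n)'d+O(z^{k_{n+1}+2}).$$

The average of $d$ over $\xi$ is $\kappa_nc_tz^{k_t+1}+\cdots$, with $\kappa_n$ as in (2.6). Since $J_u$ and $D$ act in the same way on leading terms, the induction proceeds, with

$$\hat c_{n+1}=-\frac{\kappa_n}{\lambda}\,\hat c_n\hat c_t\Big(\frac{k_t+1}{\lambda^{k_n}-1}+\frac{k_n+1}{\lambda^{k_t}-1}\Big).$$

The two fractions cannot cancel, because $\operatorname{Re}\,(\lambda^k-1)^{-1}=-1/2$ for every $k\ge1$. The bracket therefore has modulus at least $(k_n+k_t+2)/2\ge(n+1)/2$. Hence

$$\frac{|\hat c_{n+1}|}4\ge(n+1)\,\frac{|\hat c_n|}4\,\frac{|\hat c_t|}4 .$$

Comparison with (1.4), together with $|c_n|\ge|\hat c_n|/2$, gives (3.3).

The coefficient of $z^{k_n+1}$ in $h_n-h_{n+1}$ is $c_n$. If the iterates are eventually holomorphic and uniformly bounded on a disc, Cauchy's estimate and (3.3) give $\Gamma_n\le b^{P_n}$ for some $b$ and all large $n$. So $\beta<\infty$.

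*(b)* For a series $\varphi=\sum\varphi_kz^k$ put

$$|\varphi|_r=\sum_{k\ge0}\frac{|\varphi_k|r^k}{w_k},\qquad\text{and, if }\varphi_0=0,\qquad |\varphi|_r^*=\sum_{k\ge1}\frac{|\varphi_k|r^k}{\gamma_kw_k}\ge|\varphi|_r .$$

We have $\gamma_{j+k}w_{j+k}\ge w_jw_k$ for $j,k\ge1$. So $|\cdot|_r$ is a rotation invariant Banach algebra norm, and

$$|\varphi\chi|_r^*\le|\varphi|_r|\chi|_r\quad\text{if }\varphi_0=\chi_0=0,\qquad |\varphi\chi|_r^*\le|\varphi|_r^*|\chi|_r\quad\text{if }\varphi_0=0. \tag{3.5}$$

Also $|(D^{-1}g)/z|_r=\frac12|g/z|_r^*$ for $g=O(z^2)$.

Since $p$ converges and $w_k\ge1$, we have $|p'-1|_{2r}=O(r)$. Take $r\le1$ with $|p'-1|_{2r}\le1/4$. Let $\mathcal X_s$ consist of the series $e=O(z^2)$ for which $\|e\|_s=|e/z|_{r(1+s)}$ is finite. We verify $(\mathcal B)$ with $\tau=1$ and $K=144$.

Put $r_j=r(1+s-j\delta/3)$ for $0\le j\le3$. For $g=O(z^2)$, the inequality $(k+1)x^k\le(1-x)^{-1}$ on $[0,1)$ gives

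$$|g'|_{r_{j+1}}\le6\delta^{-1}|g/z|_{r_j}. \tag{3.6}$$

If $\varphi,\chi$ vanish at $0$ and $|\varphi|_{r_3},|\chi|_{r_3}\le\delta/6$, then

$$\big|\big(g(z+z\varphi)-g(z+z\chi)\big)/z\big|_{r_3}^*\le|g'|_{r_2}\,|\varphi-\chi|_{r_3}. \tag{3.7}$$

It suffices to check this for $g=z^{j+1}$ with $j\ge1$. The series on the left is then $z^j(\varphi-\chi)\sum_{i=0}^j(1+\varphi)^i(1+\chi)^{j-i}$, and we use (3.5) and $r_3(1+\delta/6)\le r_2$.

Now let $\rho\le\delta/144$. By (3.6),

$$|u'-1|_{r_1}\le\tfrac12,\qquad |h'-1|_{r_1}\le\tfrac12,\qquad |u'-h'|_{r_1}\le6\rho/\delta .$$

So $1/u'$ and $1/h'$ have norm at most 2. The series $(u'\circ\Lambda)/u'-(h'\circ\Lambda)/h'$ vanishes at $0$ and has norm at most $48\rho/\delta$. By (3.5),

$$|(J_u-J_h)e/z|_{r_3}^*\le48\delta^{-1}\rho\|e\|_s. \tag{3.8}$$

Write $h^{-1}\circ u=z+z\varphi$ and $g=h-z$. Then $\varphi$ is the unique formal fixed point, vanishing at $0$, of the map

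$$\varphi\mapsto(u-h)/z-\big(g(z+z\varphi)-g(z)\big)/z .$$

By (3.7), this map is a contraction with constant $1/2$ of the set $\{\varphi_0=0,\ |\varphi|_{r_3}\le2\rho\}$. Hence $|\varphi|_{r_3}\le2\rho$. Moreover $|J_he/z|_{r_1}\le4\|e\|_s$, so (3.6) and (3.7) give

$$\big|\big(J_he-(J_he)\circ h^{-1}\circ u\big)/z\big|_{r_3}^*\le48\delta^{-1}\rho\|e\|_s. \tag{3.9}$$

Finally, $J_u^{-1}y=u'\,D^{-1}\big(y/(u'\circ\Lambda)\big)$, so $|(J_u^{-1}y)/z|_{r_3}\le\frac32|y/z|_{r_3}^*$. With (3.4), (3.8) and (3.9), this gives $\|e^+\|_{s-\delta}\le144\delta^{-1}\rho\|e\|_s$, which is $(\mathcal B)$.

Since $\|h_0-p\|_1\le|p'-1|_{2r}=O(r)$, Theorem 3.1 applies when $r$ is a small multiple of $\beta^{-4}$. By Lemma 3.3, every $e\in\mathcal X_{1/2}$ is holomorphic and bounded by $\|e\|_{1/2}$ for $|z|<r/w_*$. □

**Corollary 3.4.** *Let $f=\lambda z+z^2$, where $|\lambda|=1$ and $\lambda$ is not a root of unity. The iterates $h_n$ converge uniformly on some disc about $0$ if and only if $\lambda$ satisfies Brjuno's condition and the schedule is admissible.*

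**Proof.** Sufficiency is Theorem 3.2(b). If the iterates converge, Theorem 3.2(a) shows that the schedule is admissible and that the limit has Taylor series $p$. Yoccoz's theorem then gives (3.2). □

## 4. Special cases and examples

We first consider updates made at the current iterate. Let $0=T_0<T_1<\cdots$, and let $t_n=T_k$ for $T_k\le n<T_{k+1}$. Put $m_k=T_{k+1}-T_k$ and $Q_k=P_{T_k}$. Then $Q_0=1$ and $Q_{k+1}=(m_k+1)Q_k$.

**Proposition 4.1.** *For such a schedule,*

$$B-8\log2\le\log\beta\le B,\qquad\text{where } B=\sum_{k\ge0}\frac{\log Q_{k+1}}{Q_k}.$$

*In particular, it is admissible if and only if $B<\infty$.*

**Proof.** For $n=T_k+j$ with $0\le j\le m_k$, (1.4) gives $P_n=(j+1)Q_k$ and $\Gamma_n=\Gamma_{T_k}^{j+1}\,n!/T_k!$. Hence

$$\frac{\log\Gamma_n}{P_n}=\frac{\log\Gamma_{T_k}}{Q_k}+\frac{\ell_{k,j}}{Q_k},\qquad \ell_{k,j}=\frac{\log(n!/T_k!)}{j+1}.$$

We have $\ell_{k,j}\le\log T_{k+1}\le\log Q_{k+1}$, which gives the upper bound. For $j=m_k$,

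$$\ell_{k,m_k}\ge\frac{\log (m_k!)}{m_k+1}\ge\log\frac{m_k}4\ge\log Q_{k+1}-\log(8Q_k).$$

Since $Q_k\ge2^k$, we have $\sum_kQ_k^{-1}\log(8Q_k)\le\sum_k(k+3)2^{-k}\log2=8\log2$. The lower bound follows. □

The series $B$ is Brjuno's series in its continued fraction form, with the orders $Q_k$ in place of the denominators. Newton's method and all Traub–Shamanskii methods are admissible. The far sparser schedule with $m_k+1=\lceil\exp(Q_k/(k+1)^b)\rceil$ is admissible exactly when $b>1$.

The next result allows arbitrarily old points of linearization.

**Proposition 4.2.** *A schedule is admissible if $\liminf\log(t_n!)/\log n>1$. It is not admissible if $\limsup\log(t_n!)/\log n<1$.*

**Proof.** In the first case, choose $M$ and then $C$ so large that

$$(M+1)\log(n+1)\le C+M\log(t_n!)\qquad\text{for all } n.$$

Induction in (1.4) gives $\log\Gamma_n\le C(P_n-1)-M\log(n!)$. So $\beta\le e^C$.

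In the second case it suffices to show that $P_n=o(\log(n!))$, because $\Gamma_n\ge n!$. If $\{t_n\}$ is bounded, then $P_n=O(n)$. Otherwise $t_n\to\infty$, and there is $\vartheta<1$ with $1+\log(t_n!)\le\vartheta\log(n+1)$ for large $n$. Induction then gives $P_n\le M(1+\log(n!))$ for some $M$, so $\ell=\limsup P_n/\log(n!)$ is finite. By the Stolz–Cesàro inequality,

$$\ell\le\limsup\frac{P_{t_n}}{\log(n+1)}\le\vartheta\ell .$$

Thus $\ell=0$. □

If $t_n\sim c\log n/\log\log n$, then $\log(t_n!)\sim c\log n$, so the threshold is $c=1$. No schedule with finitely many updates is admissible.

Let $\nu_n$ be the number of distinct values among $t_0,\dots,t_{n-1}$. This is the number of linearizations used to compute $x_n$. It does not count how often each frozen inverse is applied.

**Theorem 4.3.** *Let $0<\zeta<1$.*

*(a) The schedule with $m_k+1=\lceil\exp\sqrt{Q_k}\,\rceil$ is admissible. Under the hypotheses of Theorem 2.3, 3.1 or 3.2(b), it reaches an error of at most $\zeta$ with $\nu_n\le\log^*(1/\zeta)+2$.*

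*(b) In Siegel's problem (3.1), take any schedule. Suppose that $p,h_0,\dots,h_n$ are holomorphic on $|z|<r$, with $|h_j-p|\le M$ for $j\le n$ and $|h_n-p|\le\zeta$ there. Then $\nu_n\ge\log^*(1/\zeta)-C$, where $C$ depends only on $f$, $r$ and $M$.*

**Proof.** *(a)* We have $\log Q_{k+1}\le\log Q_k+\sqrt{Q_k}+1$, so $B<\infty$. The iterate of index $T_k$ uses $k$ linearizations and has error at most $2^{-Q_k}\le1/Q_k$. The numbers $y_k=\sqrt{Q_k}/2$ satisfy $y_2>1$ and $y_{k+1}\ge y_ke^{y_k}$. Hence $Q_k\ge y_k\ge1/\zeta$ for $k=\log^*(1/\zeta)+2$.

*(b)* By (3.3) and Cauchy's estimate, there is $b=b(f,r,M)\ge2$ such that $\Gamma_j\le b^{P_j}$ for $j\le n$, and $\zeta\ge b^{-P_n}$. By (2.1) and Lemma 2.2(i),

$$P_{j+1}\le8P_{t_j}b^{P_{t_j}}\le\exp(C_1P_{t_j})\quad\text{for } j<n,\qquad C_1=\log(8b).$$

Write $\nu=\nu_n$. Let $0=i_0<\dots<i_{\nu-1}$ be the distinct values among $t_0,\dots,t_{n-1}$, and put $i_\nu=n$. If $j<n$ is the last index with $t_j=i_l$, then $i_{l+1}\le j+1$. So the numbers $y_l=2C_1P_{i_l}$ satisfy

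$$y_{l+1}\le2C_1e^{y_l/2}\le y_le^{y_l/2}\le e^{y_l}.$$

Since $1/\zeta\le e^{y_\nu}$, we get $\log^*(1/\zeta)\le\nu+1+\log^*(2C_1)$. □

**Example 4.4 (invariant circles of twist maps).** Here $L$ differs from $F'$. Let $\omega/2\pi$ be a Diophantine number. Let $g$ be a real-analytic $2\pi$-periodic function of mean zero that extends boundedly and holomorphically to $|\operatorname{Im}\theta|<3$. Write $u^\pm(\theta)=u(\theta\pm\omega)$, $\nabla^+u=u^+-u$, $\nabla^-u=u-u^-$ and $\Delta=\nabla^-\nabla^+$. For $x=(u,\mu)$ with $\langle u\rangle=0$ and $\mu\in\mathbb C$, put $w=1+u'$ and

$$F(x)=\Delta u+\varepsilon g(\theta+u)+\mu,\qquad L(x)(h,m)=\Delta h-\frac{\Delta w}{w}h+m .$$

Use the norm $\sup|u|+\sup|u'|+|\mu|$ on $|\operatorname{Im}\theta|<1+s$, and the supremum norm for $\mathcal Y_s$. Take $x_0=0$, $R=1/2$ and $|\varepsilon|\le1$. As in Levi and Moser [17],

$$L(x)(h,m)=w^{-1}\nabla^-\big(ww^+\nabla^+(h/w)\big)+m,\qquad \big(F'(x)-L(x)\big)(h,m)=\frac{\partial_\theta F(x)}{w}\,h .$$

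The first identity lets us solve $L(x)(h,m)=y$ as in (2.5), with $m=\langle wy\rangle$, because $|\langle1/(ww^+)\rangle|\ge2/9$. This gives (a2). The second identity, Cauchy's estimate and the bound on $g''$ give (a3). Condition (a1) holds with $\eta=O(|\varepsilon|)$.

So every admissible schedule converges for $|\varepsilon|\le c\beta^{-12\tau}$. Multiplying $F(x)=0$ by $w$ and averaging shows that $\mu=0$. For real $\varepsilon$, the curve $\theta\mapsto(\theta+u,\ \omega+\nabla^-u)$ is therefore an invariant circle of the map

$$(X,Y)\mapsto\big(X+Y-\varepsilon g(X),\ Y-\varepsilon g(X)\big).$$

For the standard map, $g=\sin$, the modified method $t_n=0$ fails. It reads $u_{n+1}=\varepsilon(-\Delta)^{-1}\Pi\sin(\theta+u_n)$. Hence $u_{n+1}-u_n=\varepsilon^{n+1}E_n+O(\varepsilon^{n+2})$, where

$$E_0=(-\Delta)^{-1}\sin\theta,\qquad E_{n+1}=(-\Delta)^{-1}(E_n\cos\theta).$$

The sine coefficients of $E_n$ are sums of positive terms, indexed by walks on the positive integers that start at 1 and have steps $\pm1$. The divisor at $k$ is $4\sin^2(k\omega/2)\le4$. For large $n$, Dirichlet's theorem gives $N\le n/2$ whose divisor is $O(n^{-2})$. The walk that goes to $N$ and then alternates between $N$ and $N+1$ contributes at least $c^nn^{n/2}$. So the iterates are not uniformly bounded on any complex disc about $\varepsilon=0$.

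## 5. Conclusion

On scales of Banach spaces with losses of power type, the semi-local and local convergence theorems for method (1.3) hold exactly for the schedules with $\sup_n\Gamma_n^{1/P_n}<\infty$. Such schedules keep their classical order. They must contain infinitely many updates, but the intervals between updates may grow like a tower of exponentials.

Necessity is proved for the classes $(\mathcal A)$ and $(\mathcal B)$, through the equations (2.4) and (3.1) as formulated here. A particular equation, or another formulation of it, may tolerate more schedules. We have not decided whether the failure in Theorem 2.4 also occurs for real $\varepsilon$, or whether every inadmissible schedule fails in Example 4.4.
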